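\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\e{\mathrm{e}}
\def\F{\mathcal{F}}
\def\KL{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{Optimal estimation of the job-size distribution by Poisson sampling when the arrival process is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The workload of a single-server queue is recorded at $n$ epochs of an independent Poisson process, and the epochs themselves are not kept. Existing estimators of the job-size distribution from such data assume Poisson arrivals. We show that no model for the arrivals is needed. In a general stationary queue, the law of two consecutive observations has a kink on the diagonal, from which the arrival rate, the waiting-time distribution and the job-size distribution can be recovered. The resulting estimator has mean square error $O(n^{-2/5})$, uniformly over bounded job-size densities and over all arrival processes with bounded stochastic intensity for which busy periods start at a positive rate. The arrivals may be nonstationary and may depend on the workload. For renewal and Markov-modulated arrivals with smoothness $\eta$, the error is $O(n^{-2\eta/(2\eta+3)})$. A matching lower bound shows that these rates are minimax optimal. It holds even if the arrivals are known to be renewal and the job sizes are known to be exponential.
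\end{abstract}

\noindent\textbf{Keywords} Nonparametric inference ; G/GI/1 queue ; Poisson probing ; Minimax rate ; Markov-modulated input ; Waiting-time distribution.

\section{Introduction}

A standard way to learn about the traffic entering a congested resource is to send small probes at Poisson times and record their delays. The probes see the time-stationary workload, whatever the traffic is \cite{Wolff}. Passing from the workload to the traffic is harder. The usual methods invert the Pollaczek--Khinchine formula or its transient version, and so they require the jobs to arrive as a Poisson process too.

Ravner \cite{Ravner} used this approach to estimate the cumulative distribution function (CDF) $G$ of the job sizes in a stationary M/G/1 queue with a known arrival rate. That paper ends by proposing Markov-modulated input as a next step, and names the obstacle: the arrival rates and the modulating chain would have to be known or estimated first. The same obstacle appears for every non-Poisson input. An observer who cannot see the jobs is seldom in a position to specify how they arrive.

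This work removes the obstacle and determines the statistical cost of doing so. The idea is that the workload falls at unit speed, so it acts as a clock until the next job arrives. The interruptions of this clock leave a singularity in the law of the difference between two consecutive observations. From the singularity we recover the workload distribution seen by the arriving jobs, and a level-crossing equation then gives $G$.

We write $x^+=\max\{x,0\}$, $\bar\phi(t)=\int_t^\infty\phi(u)\diff u$ and $(\phi*u)(x)=\int_0^x\phi(x-y)u(y)\diff y$. On an open interval $I$, let $\|\phi\|_{0,I}$ be the essential supremum of $|\phi|$, and define
\[
\|\phi\|_{\alpha,I}=\|\phi\|_{0,I}+\sup_{y\ne z\in I}\frac{|\phi(y)-\phi(z)|}{|y-z|^\alpha}\quad(0<\alpha\le1),\qquad
\|\phi\|_{\alpha,I}=\|\phi\|_{0,I}+\|\phi'\|_{\alpha-1,I}\quad(\alpha>1).
\]
We omit $I$ when $I=(0,\infty)$. For row vectors $|\cdot|$ is the $\ell^1$ norm, and for matrices it is the largest $\ell^1$ norm of a row. Positive constants $c,C$ may change from line to line. They depend only on the quantities $\eta,L,\chi,x_0$ introduced below.

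\subsection{Model and objective}\label{sec:model}

Jobs of sizes $B_k>0$ arrive at times $0<A_1<A_2<\cdots\to\infty$ to a server of unit speed. Let $N(t)$ count the arrivals in $(0,t]$, and let $V(t)$ be the right-continuous workload. Put
\[
W_k=V(A_k-),\qquad S_k=V(A_k)=W_k+B_k .
\]
Under first-come first-served scheduling, these are the waiting and sojourn times of job $k$. Let $T_0=0$, and let $T_1,T_2,\ldots$ be the points of a Poisson process of known rate that is independent of the queue. A common change of the units of time and work makes this rate equal to one. As in \cite{Ravner,RBM}, the data are only the values $V_j=V(T_j)$, $j=0,\ldots,n$.

Suppose for the moment that the queue is stationary with arrival rate $\lambda$. Let $(W,B)$ be the waiting time and size of a typical job, in the Palm sense, and set
\[
F(x)=\lambda\P(W\le x),\qquad H(x)=\lambda\P(W>x),\qquad f(x)=\lambda\P(W\le x<W+B).
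\]
Upcrossings and downcrossings of a level occur at the same rate, so $f$ is the right-continuous density of $V(0)$ on $(0,\infty)$ \cite{BP,Takacs}. Moreover,
\begin{equation}\label{eq:system}
\lambda=f(0)+H(0),\qquad F=\lambda-H,\qquad F-f=F*g,
\end{equation}
where the last equation holds if $B$ is independent of $W$ and has density $g$. The function $f$ is directly estimable, so what is missing is $H$. With Poisson arrivals $W$ has the law of $V(0)$. In general it does not.

\begin{example}\textit{The stationary workload is not enough.}
Take exponential jobs of rate one and Erlang-2 interarrival times of mean two. The GI/M/1 formulas \cite{Asmussen} give $\P(V(0)>x)=\frac12\e^{-(\sqrt5-1)x/2}$. This is also the workload distribution of the M/M/1 queue with load $\frac12$ and service rate $\sqrt5-1$. An estimator built on the Pollaczek--Khinchine formula therefore converges to the input of the wrong queue. \hfill$\diamond$
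\end{example}

To find $H$, consider $V_0-V_1$ on the event $\{V_0>x\}$. If no job arrives between the two probes, this difference equals the elapsed time. For small $u>0$, such pairs contribute the density
\[
\e^{-u}\,\P(V(0)>x,\ N(u)=0)\approx\e^{-u}\big(\P(V(0)>x)-uH(x)\big),
\]
and they contribute nothing for $u<0$. They cannot be told apart from the other pairs. But if the other pairs contribute a density that is continuously differentiable across $u=0$, then $H(x)$ can be read from the change of slope at zero.

The estimator is built on this heuristic. Fix $\eta\ge1$ and let $r=\lceil\eta\rceil$. Choose an even $C^\infty$ function $\chi$, supported in $[-1,1]$, with
\begin{equation}\label{eq:chi}
\chi(0)=1,\qquad\int_0^1u^i\chi(u)\diff u=0,\quad i=0,\ldots,r-1 .
\end{equation}
For a bandwidth $h\in(0,1]$, put
\[
\chi_h(u)=\chi(u/h),\qquad\kappa_h(u)=-\chi_h'(u)\ind{u>0},\qquad\psi_h=1-\chi_h+2\chi_h'-\chi_h'' .
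\]
The data enter through the two statistics
\begin{equation}\label{eq:stats}
\widetilde H(x)=\frac1n\sum_{j=1}^n\ind{V_{j-1}>x}\,\psi_h(V_{j-1}-V_j),\qquad
\widehat f(x)=\frac1n\sum_{j=1}^n\kappa_h(V_j-x).
\end{equation}
The first is reliable only for $x\ge h$. We therefore extrapolate it, and then follow \eqref{eq:system}:
\[
\widehat H(x)=\sum_{i=1}^r(-1)^{i-1}\binom ri\widetilde H(x+ih),\qquad
\widehat\lambda=\widehat f(0)+\widehat H(0),\qquad\widehat F=\widehat\lambda-\widehat H .
\]
It remains to solve the last equation of \eqref{eq:system} on an interval $[0,x_0]$. Let $L$ be an upper bound on $g$, and define the residual $Z_u=\widehat F-\widehat f-\widehat F*u$. Let $\widetilde g$ be a measurably chosen minimizer, to within $1/n$, of $\|Z_u\|_{L^2[0,x_0]}$ over functions $0\le u\le L$. This is a convex least-squares problem. The estimator of $G$ is
\begin{equation}\label{eq:Ghat}
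\widehat G_n(x)=\int_0^x\widetilde g(y)\diff y+\frac{Z_{\widetilde g}(x)}{\widehat f(0)},\qquad0\le x\le x_0,
\end{equation}
truncated to $[0,1]$, and set to zero if $\widehat f(0)\le0$.

For a class $\mathcal P$ of queues, the risk of an estimator $\widehat G$ at $x$ is its largest mean square error (MSE),
\[
\mathcal R_{\mathcal P}(\widehat G;x)=\sup_{\P\in\mathcal P}\E\big[\widehat G(x)-G(x)\big]^2 .
\]
The supremum runs over the arrival process as well as over $G$. Our objective is the order of the smallest attainable risk.

\subsection{Main contributions}

\begin{itemize}
\item We prove that pairs of Poisson probes reveal what the jobs themselves see. In a general stationary queue, an explicit formula gives $H$ in terms of the law of $(V_0,V_1)$. This identifies $\lambda$, the waiting-time distribution and $G$ (Theorem~\ref{thm:id}).
\item We show that \eqref{eq:Ghat} has risk $O(n^{-2/5})$ over arrival processes that are restricted only by a bound on their intensity and by the requirement that the queue keeps emptying. No stationarity, mixing or Markov property is assumed. For smooth renewal and Markov-modulated arrivals, the risk is $O(n^{-2\eta/(2\eta+3)})$ (Theorem~\ref{thm:upper}). This solves the Markov-modulated problem raised in \cite{Ravner}, without knowing or estimating the generator, the phase-dependent rates or the number of phases.
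\item We prove a matching lower bound for every $\eta\ge1$ (Theorem~\ref{thm:lower}). In particular, this gives the minimax rate for the GI/GI/1 queue. The sampled workload is not a Markov chain here, and the proof controls its likelihood through the filter for the time to the next arrival.
\end{itemize}

\subsection{Related literature}

Inference for queues is surveyed in \cite{ANT}, and probing is treated as an inverse problem in \cite{BKV}. Nonparametric estimation from the M/G/1 workload began with Hansen and Pitts \cite{HP}. Ravner, Boxma and Mandjes \cite{RBM} estimated the exponent of a L\'evy input from Poisson samples. Building on this, Ravner \cite{Ravner} obtained risk $O(n^{-\eta/(1+\eta)})$ when the characteristic function of $G$ decays like $s^{-\eta}$. For equidistant samples, Jacobovic and Kobzantsev \cite{JK} recently obtained mean absolute error $O(n^{-1/2}\log n)$, without stability or knowledge of $\lambda$, using the method of \cite{dBM}. All of these results need an input with stationary independent increments.

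For general input, Machiraju et al.\ \cite{MVBB} study what probes with known sending times reveal about the law of the cross traffic. Kingman \cite{Kingman} showed that the law of a stochastically continuous process is determined by the law of its whole Poisson-sampled sequence. That theorem gives abstract identifiability in our model, but it uses all lags and provides no rate. Estimation under random sampling has also been studied for Markov processes with an observed state \cite{CT,DG}. We know of no earlier risk bound, upper or lower, for estimating $G$ from sampled workloads with an unknown non-Poisson arrival process.

Several ingredients are classical. Equation \eqref{eq:system} is Tak\'acs' relation between virtual and actual waiting times \cite{Takacs}. The proof of Theorem~\ref{thm:id} is a rate-conservation argument \cite{Miyazawa}, applied to a functional of the future of the queue. Counting endpoints through a slope at the origin is analogous to Matheron's formula for the perimeter of a set in terms of its covariogram (see \cite{Galerne}). The lower bound uses Le Cam's two-point method \cite{Tsybakov}.

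\subsection{Organization of the paper}

Section~\ref{sec:main} states the theorems and derives them from four propositions, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:times} gives a faster estimator for the case in which the sampling times are recorded. Section~\ref{sec:end} lists some open questions.

\section{Main results}\label{sec:main}

The risk bounds use the following assumptions, in which $L\ge1$ is a constant.

\begin{assumption}\label{as:1}
The queue is adapted to a filtration $(\F_t)$, the sampling times are independent of $\F_\infty$, and the following hold.
\begin{enumerate}
\item[(a)] The marked point process $(A_k,B_k)$ has compensator $\lambda(t)\diff t\,G(\diff b)$, where $\lambda(t)$ is predictable and $0\le\lambda(t)\le L$.
\item[(b)] $G$ has a density $g$ with $\|g\|_{\eta-1}\le L$.
\item[(c)] The number $N_0(t)$ of jobs that arrive in $(0,t]$ to an empty system satisfies $\P(N_0(t)<t/L)\le L/t$ for all $t>0$.
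\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:2}
There are $\F_{A_k}$-measurable phases $J_k$ with values in a finite set, and a matrix function $a$ with $\|a\|_{\eta-1}\le L$, such that for all $k\ge1$,
\[
\P\big(A_{k+1}-A_k\in\diff t,\ J_{k+1}=j,\ B_{k+1}\in\diff b\mid\F_{A_k}\big)=a_{J_kj}(t)\diff t\,G(\diff b).
\]
\end{assumption}

Let $\mathcal P_1$ be the class of all queues that satisfy Assumption~\ref{as:1} with $\eta=1$. For $\eta>1$, let $\mathcal P_\eta$ be the class of queues that satisfy both assumptions.

Condition (a) says that each job size is a fresh draw from $G$, and that arrivals cannot cluster arbitrarily tightly. The intensity may depend on time, on a hidden environment and on the entire past. Condition (c) replaces stability. By the Markov and Chebyshev inequalities, it holds for large $L$ if the arrivals to an empty system contain a renewal sequence with a delay of finite mean and cycles of finite variance. Assumption~\ref{as:2} describes Markov renewal arrivals, and a single phase gives the GI/GI/1 queue. The number of phases enters none of our constants.

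The first theorem uses neither assumption.

\begin{theorem}\label{thm:id}
Suppose that the workload and the marked arrival process are jointly stationary, with $\lambda=\E N(1)>0$ and $\E N(1)^2<\infty$. Suppose also that the positive terms of $W_1,S_1,W_2,S_2,\ldots$ are almost surely distinct. Then
\begin{equation}\label{eq:id}
\lim_{h\downarrow0}\E\big[\ind{V_0>x}\,\psi_h(V_0-V_1)\big]=\lambda\P(W>x),\qquad x>0 .
\end{equation}
Consequently, the law of $(V_0,V_1)$ determines $\lambda$ and the laws of $W$ and $W+B$. If $B$ is independent of $W$, it also determines $G$.
\end{theorem}

A nonstationary queue has no fixed arrival rate or waiting-time law. The targets of $\widehat\lambda$ and $\widehat F$ are then the realized, unobserved quantities
\[
\lambda_n=\frac{N(T_n)}n,\qquad F_n(x)=\frac1n\sum_{k\le N(T_n)}\ind{W_k\le x}.
\]

\begin{theorem}\label{thm:upper}
Let $\eta\ge1$ and $h=n^{-1/(2\eta+3)}$. For all $n\ge1$ and $x\in[0,x_0]$,
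\[
\mathcal R_{\mathcal P_\eta}(\widehat G_n;x)\le Cn^{-\frac{2\eta}{2\eta+3}} .
\]
The same bound holds for $\E[\widehat\lambda-\lambda_n]^2$ and $\E[\widehat F(x)-F_n(x)]^2$, uniformly over $\mathcal P_\eta$ and $x\ge0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\eta\ge1$, and let $L$ be larger than a constant that depends only on $\eta$. Let $\mathcal M_\eta\subset\mathcal P_\eta$ consist of the queues with renewal arrivals and exponential job sizes. For each $x>0$ there is $c_x>0$ such that, for all $n\ge1$,
\[
\inf_{\widehat G}\mathcal R_{\mathcal M_\eta}(\widehat G;x)\ge c_x\,n^{-\frac{2\eta}{2\eta+3}},
\]
where the infimum is over all estimators based on $(V_0,\ldots,V_n)$.
\end{theorem}

Thus $n^{-2\eta/(2\eta+3)}$ is the minimax rate on every class between $\mathcal M_\eta$ and $\mathcal P_\eta$.

\begin{remark}\label{rem:batch}
The distinctness condition in Theorem~\ref{thm:id} holds in a stable queue whose job sizes are iid, have a continuous CDF, and are independent of the arrival times. Indeed, two positive terms either differ by an interarrival time, or the later one contains a job size that is independent of the rest of their difference. Simultaneous arrivals cannot be allowed. A geometric sum of exponential variables is exponential, so a Poisson stream of geometric batches of exponential jobs produces exactly the workload of an M/M/1 queue.
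\end{remark}

\subsection{On the risk convergence rate}

The statistic $\widetilde H$ estimates a jump in the derivative of a density. Its variance is of order $1/(nh^3)$ and its bias is of order $h^\eta$, and balancing the two gives the rate.

The lower bound comes from spreading the batches of Remark~\ref{rem:batch} over a time of order $h$. Smoothness of the interarrival law allows this for a fraction $\epsilon\asymp h^\eta$ of the jobs, and $G$ then changes by order $\epsilon$. We arrange that the leading effect on the data is a change of order $\epsilon h$ in the density of $V_{j-1}-V_j$, on an interval of length $h$. Each observation then carries information of order at most $\epsilon^2h^3$.

\begin{example}\textit{Markov-modulated arrivals.}
Let a hidden chain with generator $\Theta$ select the arrival rate from the diagonal matrix $\Lambda$. Let $J_k$ be its state at $A_k$, and let $(\F_t)$ be generated by $V(0)$ and the triples $(A_k,J_k,B_k)$. Then $a(t)=\e^{(\Theta-\Lambda)t}\Lambda$, and its $i$th derivative is bounded by $|\Theta-\Lambda|^i|\Lambda|$. Hence Assumption~\ref{as:2} holds for every $\eta$, with a suitable $L$. In a stable queue with phase-type job sizes, for instance, MSE $O(n^{-1+\delta})$ is attainable for every $\delta>0$. \hfill$\diamond$
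\end{example}

\begin{example}\textit{Balking and time-varying demand.}
Let potential jobs arrive at an unknown, bounded, time-dependent rate. Let each join with an unknown probability that depends on the workload it finds. Assumption~\ref{as:1}(a) holds for the jobs that join. Under (b) with $\eta=1$, and (c), their size distribution is estimated with risk $O(n^{-2/5})$. \hfill$\diamond$
\end{example}

\subsection{Outline of proofs}

Fix $x\ge h$. Given the path of the queue, a pair of probes whose first member is sent at time $t$ contributes on average
\[
\Gamma(t)=\ind{V(t)>x}\int_0^\infty\e^{-u}\psi_h\big(V(t)-V(t+u)\big)\diff u
\]
to $n\widetilde H(x)$. The central fact is that $\Gamma$ has an explicit antiderivative. For $v\ge h$, define
\[
Q(t,v)=\sum_{l:\,A_l>t}\e^{-(A_l-t)}\big[\chi_h(v-W_l)-\chi_h(v-S_l)\big],\qquad R(t)=Q(t,V(t)).
\]

\begin{proposition}\label{prop:path}
On every path with $\sum_l\e^{-A_l}<\infty$, we have $|Q(t,v)|\le C/h$ for all $t\ge0$ and $v\ge h$. On every open interval that contains no arrival and on which $V>x$, we have $R'=\Gamma$. If $W_k>x$, then
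\begin{equation}\label{eq:left}
R(A_k-)=1-\chi_h(B_k)+Q(A_k,W_k).
\end{equation}
\end{proposition}

The constant $1$ in \eqref{eq:left} counts the jobs that wait longer than $x$. The other terms vanish unless two of the levels $x,W_l,S_l$ are within $h$ of each other. The next proposition bounds their total effect. The one after it replaces the step function $F_n$ by a smooth function.

\begin{proposition}\label{prop:H}
For every queue in $\mathcal P_\eta$ and all $x\ge h$,
\[
\E\big[\widetilde H(x)-(\lambda_n-F_n(x))\big]^2\le C\Big(h^{2\eta}+\frac1{nh^3}\Big).
\]
\end{proposition}

\begin{proposition}\label{prop:nu}
For every queue in $\mathcal P_\eta$ there is a random measure $\nu$ on $[0,\infty)$, of mass $\lambda_n$, with the following properties. Put $F_\nu(x)=\nu([0,x])$, $H_\nu=\lambda_n-F_\nu$ and $f_\nu=F_\nu-F_\nu*g$. Then $\|H_\nu\|_\eta\le C\lambda_n$, and for all $x\ge0$,
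\[
\E[F_n(x)-F_\nu(x)]^2\le\frac Cn,\qquad\E[\widehat f(x)-f_\nu(x)]^2\le C\Big(h^{2\eta}+\frac1{nh}\Big).
\]
\end{proposition}

For the lower bound, let $\lambda_0=1/10$, $\mu_0=11/10$ and $a_0(t)=\lambda_0\e^{-\lambda_0t}$. Let $\P_0$ describe the M/M/1 queue with these arrival and service rates. Put $\epsilon=c_0h^\eta$, and let $\P_1$ describe the GI/M/1 queue with interarrival density and service rate
\begin{equation}\label{eq:alt}
a=(1-\epsilon)a_0+\epsilon\kappa_h,\qquad\mu=\frac{\mu_0}{1-\epsilon}.
\end{equation}
Both queues start empty, and in both $A_1$ has density $a_0$. The function $\kappa_h$ changes sign, but it has integral one and $|\epsilon\kappa_h|\le Cc_0\mathbf 1_{[0,1]}$. For small $c_0$, therefore, $a$ is a probability density and
\begin{equation}\label{eq:sandwich}
a_0/2\le a\le2a_0,\qquad\mu_0\le\mu\le6/5 .
\end{equation}

\begin{proposition}\label{prop:KL}
Let $\P_i^{(n)}$ be the law of $(V_0,\ldots,V_n)$ under $\P_i$. If $c_0$ is small enough, then for all $h\in(0,1]$ the Kullback--Leibler divergence satisfies $\KL(\P_1^{(n)}\|\P_0^{(n)})\le Cn\epsilon^2h^3$.
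\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
The arrivals with $W_k=x$ or $S_k=x$ form a stationary point process with at most one point on $(0,\infty)$. Hence almost surely there are none.

Let $h\le\min\{1,x\}$. The process $\ind{V(t)>x}R(t)$ is bounded and stationary, so its increment over $[0,1]$ has mean zero. By Proposition~\ref{prop:path}, it has derivative $\Gamma$ between its jumps. These occur at arrivals and at the times $\sigma$ at which $V$ crosses $x$ downwards. Therefore
\[
\E\Gamma(0)=\E\sum_{A_k\le1}\big[\ind{W_k>x}R(A_k-)-\ind{S_k>x}Q(A_k,S_k)\big]+\E\sum_{0<\sigma\le1}Q(\sigma,x).
\]
The left side is the expectation in \eqref{eq:id}. Substitute \eqref{eq:left} on the right. In each term $Q(t,v)$ that appears, $v$ differs from all later $W_l$ and $S_l$. So $Q(t,v)\to0$ as $h\downarrow0$, and also $\chi_h(B_k)\to0$. The sums are bounded, uniformly in $h$, by $C(1+N(1))(1+\sum_l\e^{-A_l})$. This is integrable by stationarity and $\E N(1)^2<\infty$. Dominated convergence gives the limit $\E\sum_{A_k\le1}\ind{W_k>x}=H(x)$.

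The law of $V_0$ determines $f$, and \eqref{eq:id} determines $H$, including at zero by right continuity. The first two equations of \eqref{eq:system} give $\lambda$ and $F$, and $\lambda\P(W+B\le x)=F(x)-f(x)$. Under independence, the Laplace transform of $B$ is the ratio of those of $W+B$ and $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Assumption~\ref{as:1}(a), $N(t)$ is at most $Lt$ plus a martingale of variance at most $Lt$. Thus $\E\lambda_n^2\le C$ and $\P(\lambda_n>2L)\le C/n$.

With our choice of $h$, all the mean square errors in Propositions~\ref{prop:H} and~\ref{prop:nu} are at most $Ch^{2\eta}$. So $\E[\widetilde H(x)-H_\nu(x)]^2\le Ch^{2\eta}$ for $x\ge h$. The $r$th difference of $H_\nu$ satisfies
\[
\Big|\sum_{i=0}^r(-1)^i\binom riH_\nu(x+ih)\Big|\le C\lambda_nh^\eta ,
\]
and hence $\E[\widehat H(x)-H_\nu(x)]^2\le Ch^{2\eta}$ for all $x\ge0$. Since $\lambda_n=f_\nu(0)+H_\nu(0)$, the claims about $\widehat\lambda$ and $\widehat F$ follow. It also follows that
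\[
\mathcal E(x)=|\widehat F(x)-F_\nu(x)|+|\widehat f(x)-f_\nu(x)|+L\int_0^{x_0}|\widehat F(y)-F_\nu(y)|\diff y
\]
satisfies $\E\mathcal E(x)^2\le Ch^{2\eta}$.

We have $\P(T_n<n/2)\le4/n$, so Assumption~\ref{as:1}(c) gives $\P(F_n(0)<1/(2L))\le C/n$. As $f_\nu(0)=F_\nu(0)$, Chebyshev's inequality shows that the event
\[
\Omega_n=\big\{\lambda_n\le2L,\ f_\nu(0)\ge1/(4L),\ \widehat f(0)\ge1/(8L)\big\}
\]
fails with probability at most $Ch^{2\eta}$. The loss is at most one, so it suffices to work on $\Omega_n$.

For every $0\le u\le L$, we have $|Z_u-F_\nu*(g-u)|\le\mathcal E$ on $[0,x_0]$. Put $d(x)=G(x)-\int_0^x\widetilde g$ and
\[
z=F_\nu*(g-\widetilde g)=f_\nu(0)d+F_\nu'*d .
\]
Comparing $\widetilde g$ with the competitor $g$ gives $\|z\|_{L^2}\le2\|\mathcal E\|_{L^2}+1/n$, with norms taken on $[0,x_0]$. On $\Omega_n$ we have $|F_\nu'|\le C$, so $|d(x)|\le C|z(x)|+C\int_0^x|d|$. Gronwall's inequality gives $\int_0^{x_0}|d|\le C\|z\|_{L^2}$. Before truncation, the error of \eqref{eq:Ghat} equals
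\[
\frac{(f_\nu(0)-\widehat f(0))\,d+F_\nu'*d+(Z_{\widetilde g}-z)}{\widehat f(0)} .
\]
Since $|d|\le Lx_0$, its absolute value at $x$ is at most $C(\mathcal E(0)+\mathcal E(x)+\|\mathcal E\|_{L^2}+1/n)$. Squaring and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check that $\P_0,\P_1\in\mathcal M_\eta$. Scaling gives $\|\epsilon\kappa_h\|_{\eta-1}\le C$, and by \eqref{eq:sandwich} the hazard rate of $a$ lies in $[\lambda_0/4,4\lambda_0]$. Busy periods are therefore stochastically smaller than those of the stable M/M/1 queue with rates $4\lambda_0$ and $\mu_0$. Idle periods are stochastically smaller than an exponential variable of rate $\lambda_0/4$. The iid busy cycles thus have uniformly bounded second moments, and Chebyshev's inequality gives Assumption~\ref{as:1}(c) for large $L$. The other conditions are immediate.

Take $h=n^{-1/(2\eta+3)}$. By Proposition~\ref{prop:KL}, the divergence $\KL$ is bounded. The two values of $G(x)$ differ by $\e^{-\mu_0x}-\e^{-\mu x}\ge\epsilon x\e^{-6x/5}$. The two-point bound \cite[Thm.~2.2]{Tsybakov} states that if a parameter differs by $\theta$ under two laws, then every estimator has MSE at least $\theta^2\e^{-\KL}/16$ under one of them. Since $\epsilon^2=c_0^2n^{-2\eta/(2\eta+3)}$, the theorem follows.
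\end{proof}

\section{Proofs and auxiliary results}\label{sec:proofs}

Section~\ref{sec:prelim} collects elementary bounds and proves Proposition~\ref{prop:path}. Section~\ref{sec:bias} bounds the bias contributed by one interarrival interval. Section~\ref{sec:up} completes the upper bound, and Section~\ref{sec:low} completes the lower bound.

\subsection{Preliminaries}\label{sec:prelim}

We use the following consequences of Assumption~\ref{as:1}(a) and the compensation formula \cite{Bremaud}. Given $\F_{A_k}$, the time $A_{k+1}-A_k$ has a density bounded by $L$. The size $B_k$ has law $G$ and is independent of $\F_{A_k-}$. For a finite stopping time $\sigma$ and an $\F_\sigma$-measurable level $v\ge h$,
\begin{align}
\E\Big[\sum_{A_l>\sigma}\e^{-(A_l-\sigma)}\,\Big|\,\F_\sigma\Big]&\le L,\label{eq:count}\\
\E\Big[\int_0^\infty\e^{-u}\ind{|V(\sigma+u)-v|<h}\diff u\,\Big|\,\F_\sigma\Big]&\le2h(1+L).\label{eq:occ}
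\end{align}
The second bound follows from the first, because between two arrivals $V$ spends at most $2h$ time units in $(v-h,v+h)$.

Taylor expansion at $0+$ and the moment conditions \eqref{eq:chi} give
\begin{equation}\label{eq:taylor}
\Big|\int_0^h\chi_h(u)\phi(u)\diff u\Big|\le Ch^\eta\|\phi\|_{\eta-1,(0,h)} .
\end{equation}
The next lemma says that a one-sided convolution gains a derivative. The measure may be row-vector valued, and $\phi$ may be matrix valued.

\begin{lemma}\label{lem:conv}
Let $m$ be a finite measure on $\mathbb R$ that has a density $m(\cdot)$ on an open interval $I$. Let $\phi$ vanish on $(-\infty,0]$, and put $\Phi(y)=\int m(\diff z)\phi(y-z)$. If $\alpha\ge0$ and $0\le\gamma\le\alpha+1$, then
\[
\|\Phi\|_{\gamma,I}\le C_{\alpha,\gamma}\|\phi\|_\gamma\big(|m|(\mathbb R)+\|m\|_{\alpha,I}\big).
\]
The same holds with $\phi(z-y)$ in place of $\phi(y-z)$.
\end{lemma}

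\begin{proof}
The case $\gamma=0$ is clear. Let $0<\gamma\le1$, and take $y<y'\le y+1$ in $I$. The mass below $y$ contributes at most $\|\phi\|_\gamma|m|(\mathbb R)(y'-y)^\gamma$ to $|\Phi(y')-\Phi(y)|$. The mass in $[y,y']$ contributes at most $\|\phi\|_0\|m\|_{0,I}(y'-y)$. For $\gamma>1$, use induction and the formula $\Phi'(y)=m(y)\phi(0+)+\int m(\diff z)\phi'(y-z)$ on $I$. The last assertion follows by reflection.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Put $\zeta=\chi_h'-\chi_h$. Between arrivals, the function $u\mapsto\e^{-(u-t)}\chi_h(v-V(u))$ has derivative $\e^{-(u-t)}\zeta(v-V(u))$. This is also true in idle periods, where both expressions vanish because $v\ge h$. The jumps of this function on $(t,\infty)$ sum to $-Q(t,v)$, and it tends to zero at infinity. Hence
\[
Q(t,v)=\chi_h(v-V(t))+\int_t^\infty\e^{-(u-t)}\zeta(v-V(u))\diff u ,
\]
which gives $|Q|\le C/h$. Set $v=V(t)$ and differentiate, using $V'(t)=-1$:
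\[
R'(t)=-\zeta(0)+\int_t^\infty\e^{-(u-t)}(\zeta-\zeta')\big(V(t)-V(u)\big)\diff u .
\]
This equals $\Gamma(t)$, since $\zeta(0)=-1$ and $1+\zeta-\zeta'=\psi_h$. Finally, \eqref{eq:left} follows by separating the term $l=k$ in the definition of $Q$ and letting $t\uparrow A_k$.
\end{proof}

\subsection{The bias of an interarrival interval}\label{sec:bias}

Fix $x\ge h$. Put $\sigma_k=A_k+(S_k-x)^+$ and
\[
Y_k=\int_{A_k}^{A_{k+1}}\Gamma(t)\diff t-\ind{W_{k+1}>x}.
\]
Between $A_k$ and $A_{k+1}$, the workload exceeds $x$ exactly until $\min\{\sigma_k,A_{k+1}\}$. The event $A_{k+1}=\sigma_k$ is null, so Proposition~\ref{prop:path} gives
\begin{equation}\label{eq:Y}
\begin{split}
Y_k={}&-\ind{S_k>x}\,Q(A_k,S_k)+\ind{S_k>x,\ A_{k+1}>\sigma_k}\,Q(\sigma_k,x)\\
&+\ind{W_{k+1}>x}\big[Q(A_{k+1},W_{k+1})-\chi_h(B_{k+1})\big].
\end{split}
\end{equation}

\begin{lemma}\label{lem:bias}
For every queue in $\mathcal P_\eta$, we have $|Y_k|\le C/h$ and $|\E[Y_k\mid\F_{A_k}]|\le Ch^\eta$.
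\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Y}. For the second, suppose first that $\eta=1$. Take $\sigma$ and $v$ as in \eqref{eq:occ}, and condition on $\F_\sigma$. By the compensation formula and \eqref{eq:occ}, the terms of $Q(\sigma,v)$ that involve $W_l$ have total absolute mean at most $Ch$. The same holds for the terms that involve $S_l$, by \eqref{eq:count} and $g\le L$. Also $\E[|\chi_h(B_{k+1})|\mid\F_{A_k}]\le Ch$. Applying these bounds in \eqref{eq:Y}, with $\sigma=A_k,\sigma_k,A_{k+1}$, proves the claim.

Now let $\eta>1$. We treat the three terms of \eqref{eq:Y} together. Let $(\sigma,v)$ be $(A_k,S_k)$, $(\sigma_k,x)$ or $(A_{k+1},W_{k+1})$, and let $\iota$ be the corresponding indicator. Let $\E'$ denote conditional expectation given $\F_{A_k}$, and in the third case also given $(A_{k+1},J_{k+1})$. Then $v$ is fixed, and we may assume $v\ge x$. Define row-vector measures by
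\[
m_j(\diff w)=\E'\Big[\iota\sum_{l>k}\e^{-(A_l-\sigma)}\ind{W_l\in\diff w,\,J_l=j}\Big],
\]
and define $s_j$ in the same way with $S_l$ in place of $W_l$. By \eqref{eq:count}, $m$ and $s$ have total mass at most $1+L$. By Assumption~\ref{as:2}, they have densities on $(0,\infty)\setminus\{v\}$, and these satisfy
\begin{equation}\label{eq:ms}
s(y)=\int_{[0,y)}m(\diff w)g(y-w),\qquad m(w)=m^\circ(w)+\int_w^\infty s(y)\e^{-(y-w)}a(y-w)\diff y .
\end{equation}
Here $m^\circ$ is the contribution of job $k+1$. In the first two cases $m_j^\circ(w)=\ind{w<v}\e^{-(v-w)}a_{J_kj}(S_k-w)$. In the third case $m^\circ=0$, because job $k+1$ only gives $m$ an atom at $v$.

Let $I$ be $(0,v)$ or $(v,\infty)$. In all cases $\|m^\circ\|_{\eta-1,I}\le C$, and \eqref{eq:ms} shows that both densities are bounded by $C$. Apply Lemma~\ref{lem:conv} alternately to the two equations in \eqref{eq:ms}. Each application raises the smoothness index by one, until it reaches $\eta-1$. Thus $\|m\|_{\eta-1,I}+\|s\|_{\eta-1,I}\le C$. Up to sign, the $\E'$-mean of the term under consideration is
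\[
\sum_j\int_{0<|y-v|<h}\chi_h(v-y)\big(m_j(y)-s_j(y)\big)\diff y .
\]
By \eqref{eq:taylor}, the integral over each side of $v$ is at most $Ch^\eta$ in absolute value.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:H} and~\ref{prop:nu}}\label{sec:up}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
We first remove the randomness of the sampling. Let $X_j$ be the $j$th summand of $n\widetilde H(x)$. Since $\psi_h(u)^2\le1+Ch^{-4}\ind{|u|<h}$, the bound \eqref{eq:occ} and Jensen's inequality give
\[
\E X_j^2\le Ch^{-3},\qquad\E\Gamma(t)^2\le Ch^{-3}\quad(t\ge0).
\]
Given $\F_\infty$, the function $\Gamma$ is deterministic and bounded, and the variables $X_j-\Gamma(T_{j-1})$ are martingale differences. The difference $\sum_{j=1}^n\Gamma(T_j)-\int_0^{T_n}\Gamma$ is a stopped compensated Poisson integral, with second moment $\E\int_0^{T_n}\Gamma^2\le Cnh^{-3}$. Including the end terms $\Gamma(0)$ and $\Gamma(T_n)$, we obtain
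\begin{equation}\label{eq:step1}
\E\Big[n\widetilde H(x)-\int_0^{T_n}\Gamma(t)\diff t\Big]^2\le Cnh^{-3}.
\end{equation}

Next fix $T>0$. The integral of $\Gamma$ over an interval without arrivals is $O(1/h)$, by Proposition~\ref{prop:path}. Therefore
\begin{equation}\label{eq:step2}
\int_0^T\Gamma(t)\diff t-\sum_{k\le N(T)}\ind{W_k>x}=\sum_{k\le N(T)}Y_k+O(1/h).
\end{equation}
Put $Y_k^*=Y_k-\E[Y_k\mid\F_{A_k}]$, and let $l>k$. Every $Q(t,v)$ that contributes to \eqref{eq:Y} has $t\le A_{k+1}\le A_l$. It is the sum of an $\F_{A_l}$-measurable variable and $\e^{-(A_l-t)}Q(A_l,v)$. Since $\E[Y_l^*\mid\F_{A_l}]=0$, it follows that
\[
\big|\E[Y_k^*Y_l^*\mid\F_{A_l}]\big|\le Ch^{-2}\e^{-(A_l-A_{k+1})}.
\]
The event $\{A_l\le T\}$ belongs to $\F_{A_l}$ and is contained in $\{A_k\le T\}$. Summing over $l>k$ with \eqref{eq:count}, and then over $k$, gives $\E[\sum_{k\le N(T)}Y_k^*]^2\le Ch^{-2}T$. By Lemma~\ref{lem:bias}, the conditional means of the $Y_k$ sum to at most $Ch^\eta N(T)$ in absolute value. The second moment of \eqref{eq:step2} is thus at most $C(1+T)h^{-2}+C(T+T^2)h^{2\eta}$.

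As $T_n$ is independent of the queue, we may put $T=T_n$ and average. Combining the result with \eqref{eq:step1} and dividing by $n^2$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
We smooth the waiting times by looking $r$ jobs ahead. Define
\[
\nu=\frac1n\sum_{k\le N(T_n)}\P(W_{k+r}\in\cdot\mid\F_{A_k}).
\]
Given $\F_{A_k}$, the variable $W_{k+1}$ has a density bounded by $L$ on $(0,\infty)$. If $\eta>1$, the conditional law of $(W_{l+1},J_{l+1})$ on $(0,\infty)$, for $l>k$, is obtained from that of $(W_l,J_l)$ by a convolution with $g$ and a reflected convolution with $a$. By Lemma~\ref{lem:conv}, $r-1$ such steps raise the smoothness index to $\eta-1$. For every $\eta\ge1$, the density of $\nu$ on $(0,\infty)$ therefore has $\|\cdot\|_{\eta-1}$ norm at most $C\lambda_n$, and so $\|H_\nu\|_\eta\le C\lambda_n$. Since
\[
f_\nu(y)=\int_{[0,y]}(1-G(y-w))\,\nu(\diff w),
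\]
Lemma~\ref{lem:conv} also gives $\|f_\nu\|_\eta\le C\lambda_n$.

Let $|\phi|\le C$. For fixed $T$, the variables
\[
\ind{A_k\le T}\big(\phi(W_{k+r},B_{k+r})-\E[\phi(W_{k+r},B_{k+r})\mid\F_{A_k}]\big)
\]
are orthogonal when their indices differ by at least $r$. Their sum has second moment at most $CT$. Shifting the index by $r$ changes $\sum_{k\le N(T)}\phi(W_k,B_k)$ by at most $C$. Hence
\begin{equation}\label{eq:avg}
\E\Big[\frac1n\sum_{k\le N(T_n)}\phi(W_k,B_k)-\iint\phi(w,b)\,\nu(\diff w)G(\diff b)\Big]^2\le\frac Cn .
\end{equation}
The choice $\phi(w,b)=\ind{w\le x}$ proves the bound for $F_n$.

The difference $n\widehat f(x)-\int_0^{T_n}\kappa_h(V(t)-x)\diff t$ is a compensated Poisson integral. Its second moment is
\[
\E\int_0^{T_n}\kappa_h(V(t)-x)^2\diff t\le Ch^{-1}\E[N(T_n)+1]\le Cn/h .
\]
The occupation density of $V$ at a level $y>0$ is the number of downcrossings of $y$. This differs by at most one from the number of jobs with $W_k\le y<S_k$. Thus
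\[
\int_0^{T_n}\kappa_h(V(t)-x)\diff t=\sum_{k\le N(T_n)}\phi(W_k,B_k)+O(1),\qquad\phi(w,b)=\int_w^{w+b}\kappa_h(y-x)\diff y .
\]
For this bounded $\phi$, the double integral in \eqref{eq:avg} is
\[
\int_0^h\kappa_h(u)f_\nu(x+u)\diff u=f_\nu(x)+\int_0^h\chi_h(u)f_\nu'(x+u)\diff u=f_\nu(x)+O(\lambda_nh^\eta),
\]
by \eqref{eq:taylor}. This proves the bound for $\widehat f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:KL}}\label{sec:low}

Under $\P_1$, the workload and the time to the next arrival together form a Markov process. Let $\pi_j$ be the conditional density of that time at $T_j$, given $V_0,\ldots,V_j$. We show that $\pi_j$ stays in the class $\mathcal C$ of probability densities
\[
\pi=(1-\beta)a_0+b,\qquad|b(t)|\le K\epsilon(1-t/h)^+,\qquad\beta=\bar b(0).
\]
The constant $K$ is fixed in Lemma~\ref{lem:filter} and depends only on $\chi$. We then take $c_0$ so small that $a_0/2\le\pi\le2a_0$ for all $\pi\in\mathcal C$.

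Consider one step, starting from $V_j=v$ and $\pi_j=\pi\in\mathcal C$. For a finite signed measure $\nu$ on $[0,\infty)$, write $\nu(y)$ for its density, when it exists, with respect to $\ell=\delta_0+\text{Lebesgue measure}$. Put
\[
\omega(y)=\e^{-2|y-v|/3},\qquad\|\nu\|=\int\omega(y)^{-1}|\nu|(\diff y).
\]
Two kinds of operators describe the dynamics. Let $\nu U$ and $\nu U_0$ be the convolutions of $\nu$ with the exponential laws of rates $\mu$ and $\mu_0$. For bounded $\phi$, let $\nu D_\phi$ be the image of $\nu(\diff z)\e^{-t}\phi(t)\diff t$ under $(z,t)\mapsto(z-t)^+$, and write $D_0=D_{a_0}$. The inequality $\omega(z)\le\e^{2|z-y|/3}\omega(y)$ gives
\begin{equation}\label{eq:ops}
\begin{aligned}
\|\nu D_\phi\|&\le\|\nu\|\int_0^\infty\e^{-t/3}|\phi(t)|\diff t,&\qquad|\nu D_\phi(y)|&\le\|\phi\|_0\|\nu\|\,\omega(y),\\
\|\nu U\|&\le\tfrac{33}{13}\|\nu\|,&|\nu U(y)|&\le\tfrac65\|\nu\|\,\omega(y),
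\end{aligned}
\end{equation}
and the same bounds hold for $U_0$. In particular, $D_0U_0$ has operator norm at most $\frac3{13}\cdot\frac{33}{13}<\frac23$. Since $\int|\kappa_h|\le C$, the norm of $D_aU$ is also below $\frac23$ for small $c_0$.

Let $m$ and $s$ be the conditional mean measures of the future waiting and sojourn times, with job $l$ weighted by $\e^{-(A_l-T_j)}$. Then
\[
s=\sum_{i\ge0}\delta_vD_\pi U(D_aU)^i,\qquad m=\delta_vD_\pi+sD_a,\qquad s=mU .
\]
By \eqref{eq:ops} and the form of $U$,
\begin{equation}\label{eq:sm}
\|m\|+\|s\|\le C,\qquad m(y)+s(y)\le C\omega(y),\qquad s'=\mu(m-s)\ \text{ a.e.\ on }(0,\infty).
\end{equation}
Split according to the last arrival, if any, before the next probe. The joint density of $V_{j+1}=y$ and of the new time $t$ to the next arrival is then
\begin{equation}\label{eq:joint}
\delta_vD_{\pi(t+\cdot)}(y)+sD_{a(t+\cdot)}(y).
\end{equation}
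Integrating over $t$ gives the conditional density $p$ of $V_{j+1}$. Since $\bar a_0=a_0/\lambda_0$ and $\bar\kappa_h=\chi_h$ on $[0,\infty)$, it is
\begin{equation}\label{eq:p}
p=\delta_vD_{\bar\pi}+sD_{\bar a}=\lambda_0^{-1}\big((1-\beta)\delta_v+(1-\epsilon)s\big)D_0+\Delta,
\qquad\Delta=\delta_vD_{\bar b}+\epsilon\,sD_{\chi_h}.
\end{equation}
Under $\P_0$ the observations form a Markov chain. Its transition density from $v$ is
\begin{equation}\label{eq:p0}
p_0=\lambda_0^{-1}(\delta_v+s_0)D_0,\qquad\text{where }s_0=(\delta_v+s_0)D_0U_0,\quad\|s_0\|\le C .
\end{equation}
Both densities satisfy
\begin{equation}\label{eq:plow}
\min\{p(y),p_0(y)\}\ge c\,\e^{-6|y-v|/5}.
\end{equation}
For $y<v$ and for $y=0$, this follows from the term $\delta_vD_{\bar\pi}$, because $\bar\pi(t)\ge\e^{-\lambda_0t}/2$. For the other $y$, it follows from the term $sD_{\bar a}$, because a first arrival within one time unit already gives $s(z)\ge c\e^{-\mu(z-v)}$ for $z>v$. The bound for $p_0$ is the case $\epsilon=0$.

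\begin{lemma}\label{lem:filter}
For a suitable $K$, the updated density $\pi_{j+1}$ belongs to $\mathcal C$. If $V_{j+1}=y$, its coefficient is $\beta_{j+1}=\Delta(y)/p(y)$.
\end{lemma}

\begin{proof}
The density $\pi_{j+1}$ is \eqref{eq:joint} divided by $p(y)$. A shift of $a_0$ is a multiple of $a_0$. So $\pi_{j+1}$ is a multiple of $a_0$ plus the function $b_{j+1}$ given by
\[
p(y)b_{j+1}(t)=\delta_vD_{b(t+\cdot)}(y)+\epsilon\,sD_{\kappa_h(t+\cdot)}(y).
\]
Integration over $t$ gives the formula for $\beta_{j+1}$. We bound the two terms separately.

As $\pi\le1\le1/h$, we have $\bar\pi(u)\ge(1-u/h)^+$. Hence $|b(t+u)|\le K\epsilon(1-t/h)^+\bar\pi(u)$, and the first term is at most $K\epsilon(1-t/h)^+\delta_vD_{\bar\pi}(y)$ in absolute value.

For the second term, write $sD_\phi(y)=\int_0^\infty\e^{-u}\phi(u)q(u)\diff u$. Here $q(u)=s(y+u)$ if $y>0$, and $q(u)=\int_0^us(z)\diff z$ if $y=0$. In both cases $\e^{\mu u}q(u)$ is nondecreasing, by \eqref{eq:sm}. With $q^*=\sup_{0<u\le1}q(u)$, we get
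\[
|sD_{\kappa_h(t+\cdot)}(y)|\le\|\chi'\|_0(1-t/h)^+q^*,\qquad sD_{\bar a}(y)\ge\int_1^2\e^{-u}\bar a(u)q(u)\diff u\ge c_1q^*,
\]
where $c_1>0$ is an absolute constant, by \eqref{eq:sandwich}. Take $K=\|\chi'\|_0/c_1$. The second term is then at most $K\epsilon(1-t/h)^+sD_{\bar a}(y)$ in absolute value. The two bounds add up to $K\epsilon(1-t/h)^+p(y)$.
\end{proof}

\begin{lemma}\label{lem:pert}
We have $\|\Delta\|\le C\epsilon h^2$, and
\begin{align}
|\Delta(y)|&\le C\epsilon h\,\ind{y>0,\ 0<v-y<h}+C\epsilon h^2\omega(y),\label{eq:Delta}\\
|p(y)-p_0(y)|&\le C(|\beta|+\epsilon h^2)\,\omega(y)+|\Delta(y)| .\label{eq:diff}
\end{align}
\end{lemma}

\begin{proof}
The bounds for the part $\delta_vD_{\bar b}$ of $\Delta$ follow from $|\bar b|\le K\epsilon h\mathbf 1_{[0,h]}$. In particular, its atom at zero is at most $K\epsilon h^2\ind{v<h}$ in absolute value. For the other part we use $\int_0^h\chi_h=0$. For $y>0$, this and \eqref{eq:sm} give
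\[
|sD_{\chi_h}(y)|=\Big|\int_0^h\chi_h(u)\big[\e^{-u}s(y+u)-s(y)\big]\diff u\Big|\le Ch\int_y^{y+h}\big(m(z)+s(z)\big)\diff z .
\]
The final bound also holds at $y=0$, since $sD_{\chi_h}(0)=\int_0^h\e^{-u}\chi_h(u)\int_0^us(z)\diff z\diff u$. By \eqref{eq:sm}, it follows that $|sD_{\chi_h}(y)|\le Ch^2\omega(y)$ and, by Fubini's theorem, that $\|sD_{\chi_h}\|\le Ch^2$. This proves the claims about $\Delta$.

To compare $s$ with $s_0$ we need two identities. The first represents an exponential variable as a geometric sum, and is checked with Laplace transforms:
\begin{equation}\label{eq:geo}
U_0=(1-\epsilon)U+\epsilon UU_0 .
\end{equation}
For the second, let $\nu_+$ be the restriction of $\nu$ to $(0,\infty)$, and put $\nu M=-\nu U_0-\mu_0(\nu_+U_0-\nu_+)$. Then $\|\nu M\|\le C\|\nu\|$. Differentiating against a bounded continuous test function shows that $t\mapsto\e^{-t}\delta_{(z-t)^+}U_0$ is continuous, with derivative $\e^{-t}\delta_{(z-t)^+}M$ for $t\ne z$. Integration by parts gives, for bounded $\phi$ supported in $[0,h]$,
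\begin{equation}\label{eq:parts}
\nu D_\phi U_0=\bar\phi(0)\,\nu U_0+\nu D_{\bar\phi}M .
\end{equation}

Put $s_1=(1-\epsilon)s$. From $s=mU$ and \eqref{eq:geo}, we get $s_1=(m-\epsilon s)U_0$. Also
\[
m=\big((1-\beta)\delta_v+s_1\big)D_0+\delta_vD_b+\epsilon\,sD_{\kappa_h}.
\]
Apply \eqref{eq:parts} with $\phi=b$ and with $\phi=\kappa_h$. The two terms $\epsilon sU_0$ cancel, which leaves
\[
s_1=\big((1-\beta)\delta_v+s_1\big)D_0U_0+\beta\,\delta_vU_0+\Delta M .
\]
Subtracting the equation for $s_0$ in \eqref{eq:p0} gives
\[
s_1-s_0=(s_1-s_0)D_0U_0+\beta\,(\delta_vU_0-\delta_vD_0U_0)+\Delta M .
\]
Since $D_0U_0$ has norm below $\frac23$, we conclude that $\|s_1-s_0\|\le C(|\beta|+\epsilon h^2)$. By \eqref{eq:p} and \eqref{eq:p0}, $p-p_0=\lambda_0^{-1}(s_1-s_0-\beta\delta_v)D_0+\Delta$. Now \eqref{eq:diff} follows from \eqref{eq:ops}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KL}]
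We have $\pi_0=a_0$, so $\beta_0=0$, and $\pi_j\in\mathcal C$ for all $j$ by Lemma~\ref{lem:filter}. Because $4/3>6/5$, the integral $\int\omega(y)^2\e^{6|y-v|/5}\ell(\diff y)$ is bounded uniformly in $v$. Hence \eqref{eq:plow} and \eqref{eq:Delta} give
\[
\int\frac{\Delta^2}{\min\{p,p_0\}}\diff\ell\le C\epsilon^2h^3 .
\]
By Lemma~\ref{lem:filter}, this implies
\[
\E_1[\beta_{j+1}^2\mid V_0,\ldots,V_j]=\int\frac{\Delta^2}p\diff\ell\le C\epsilon^2h^3 .
\]
By \eqref{eq:diff}, the divergence of one step satisfies
\[
\KL(p\|p_0)\le\int\frac{(p-p_0)^2}{p_0}\diff\ell\le C(\beta_j^2+\epsilon^2h^3).
\]
The chain rule expresses $\KL(\P_1^{(n)}\|\P_0^{(n)})$ as the sum of the $\P_1$-means of these $n$ divergences. Each mean is at most $C\epsilon^2h^3$.
\end{proof}

\section{Recorded sampling times}\label{sec:times}

Theorem~\ref{thm:lower} concerns the workload values alone. If the gaps $\tau_j=T_j-T_{j-1}$ are also recorded exactly, one can tell whether a job arrived during a short gap. This permits a faster rate.

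\begin{theorem}\label{thm:times}
In \eqref{eq:stats}, replace $\psi_h(V_{j-1}-V_j)$ by $\e^{\tau_j}\chi_h''(\tau_j)\ind{V_j>V_{j-1}-\tau_j}$, and take $h=n^{-1/(2\eta+2)}$. Then all conclusions of Theorem~\ref{thm:upper} hold with the rate $n^{-\eta/(1+\eta)}$.
\end{theorem}

\begin{proof}
It suffices to prove Proposition~\ref{prop:H} with $nh^2$ in place of $nh^3$, as the proof of Theorem~\ref{thm:upper} then applies unchanged. If $V_{j-1}>x\ge h>\tau_j$, the new indicator equals one exactly when a job arrives in $(T_{j-1},T_j]$. So the summands satisfy $\E X_j^2\le Ch^{-4}\int_0^hLu\diff u\le Ch^{-2}$. Their conditional means are given by
\[
\Gamma(t)=-\ind{V(t)>x}\,\chi_h'(A_{N(t)+1}-t),
\]
and \eqref{eq:step1} holds with $h^{-2}$ in place of $h^{-3}$.

The antiderivative of $\Gamma$ is now the bounded function $R(t)=\chi_h(A_{N(t)+1}-t)$. Thus \eqref{eq:step2} holds with remainder $O(1)$, and
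\[
Y_k=\ind{S_k>x}\big[\ind{A_{k+1}>\sigma_k}\chi_h(A_{k+1}-\sigma_k)-\chi_h(A_{k+1}-A_k)\big].
\]
Applying \eqref{eq:taylor} to the conditional density of $A_{k+1}$ gives $|\E[Y_k\mid\F_{A_k}]|\le Ch^\eta$. The centered variables are bounded martingale differences, so their sum up to $N(T_n)$ has second moment at most $Cn$. The required bound follows.
\end{proof}

This is the exponent obtained in \cite{Ravner} for Poisson arrivals of known rate, although smoothness is measured there by Fourier decay. We do not claim that the rate in Theorem~\ref{thm:times} is optimal.

\section{Concluding remarks}\label{sec:end}

Poisson samples of the workload determine the job-size distribution, and the delays of the jobs themselves, without a model for the arrivals. The minimax MSE for $G$ is of order $n^{-2/5}$ under a bound on the arrival intensity. It is of order $n^{-2\eta/(2\eta+3)}$ for smooth renewal and Markov renewal arrivals.

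Some questions remain. The bandwidth depends on $\eta$, and a data-driven choice would be useful. We gave the interarrival and job-size laws a common smoothness index. The lower bound uses only the roughness of the interarrival law, so a faster rate may be possible when the arrivals are much smoother than the job sizes, as in the Markov-modulated case. Finally, formula \eqref{eq:id} allows dependent job sizes, but the passage from waiting and sojourn times to $G$ uses independence. It would be interesting to know whether longer strings of consecutive probes yield a polynomial rate without it.

\end{document}
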